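\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}

\title{An Elementary Proof of the Error Bound for\\ Structured Nonparametric Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured Nonparametric Variational Inference (SN-VI) approximates a posterior by tensor product spline densities whose location, scale and shape are produced by an encoder. Shao, Gu and Yu bound its average Kullback--Leibler divergence by a sum of squared spline, truncation and regression errors. In this paper, we derive their bound from one chain of inequalities. It uses Jensen's inequality, Taylor's formula and the basic B-spline identities, and no approximation or stability theorem for splines. We also identify when the constant is uniform in the truncation level, and we treat importance-weighted training as well as the evidence lower bound. The conditions that the original argument uses without stating are made explicit, and examples show that the bound can fail without them.
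\end{abstract}

\section{Introduction}

Variational inference (VI) replaces an intractable posterior by the closest member of a tractable family \citep{blei}. In its amortized form, an encoder maps each observation to the parameters of that member \citep{kingma}. The accuracy of the result depends on both the family and the encoder.

Splines give a family for which both effects can be quantified. \citet{sadvi} used a spline density for each latent coordinate, and \citet{snvi} extended the method to groups of dependent coordinates under the name SN-VI. Suppose there are $M$ groups, of sizes $d_m$, with splines of degrees $\varrho_m$ on $H$ interior knots. The main guarantee for SN-VI \citep[Theorem 4.3]{snvi} states that, with probability tending to one, the average Kullback--Leibler (KL) divergence is at most a constant times
\begin{equation}\label{eq:rate}
\cE=\sum_{m=1}^M\bigl(H^{-2(\varrho_m+1)}+\epsilon^2+H^{2d_m}\Delta^2\bigr).
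\end{equation}
Here $\epsilon$ bounds the posterior mass outside a box and $\Delta$ is the regression error of the encoder. The case $d_m=1$ is in \citet{sadvi}.

The original proof, the only one we know of, compares the estimator with a regression fit, bounds the divergence by a squared $L_2$ distance, and separates approximation from estimation. We keep these ideas. That proof also relies on the approximation theorem for tensor product splines \citep[Theorem 12.7]{schumaker}, on an assertion that the approximant can be taken to be a density, and on a norm inequality for the spline basis. It leaves two points open. Its $L_2$ bound \citep[Lemma 6.3]{csiszar} is for densities with a common support, whereas the variational density lives on a moving box. Also, it uses optimality for the evidence lower bound (ELBO), whereas SN-VI is trained with the importance-weighted autoencoder (IWAE) objective.

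In this paper, we pull the posterior back to the unit cube, where the spline does not move, and keep track of the posterior mass that the box misses. The whole argument is then the chain
\[
\text{missed mass}\ \le\ \text{variational gap}\ \le\ \text{KL divergence}\ \le\ \text{missed mass}+C\cE .
\]
This gives three contributions.
\begin{itemize}
\item[(i)] We give a short, self-contained proof of the rate \eqref{eq:rate} for all group sizes and degrees. The same proof covers the IWAE maximizer when $\Delta$ is its own regression error.
\item[(ii)] We explain the term $\epsilon^2$. Missed mass enters the divergence linearly, but when it is small the box can be stretched over the whole domain at quadratic cost. Under one further condition, this makes the constant independent of $\epsilon$.
\item[(iii)] We make the statement precise. The printed assumptions say nothing about the encoder and do not suffice on their own. We state the conventions on which the original proof rests, and give counterexamples to broader readings.
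\end{itemize}

Section~\ref{sec:back} collects the standard facts we use, and Section~\ref{sec:model} defines the estimator. Section~\ref{sec:prop} contains the results and the examples. The proofs are in the Supplement.

\section{Background}\label{sec:back}

\subsection{Variational Inference}
Fix a model $p(x,z)$, an observation $x$ and a density $q$. Draw $z^{(1)},\dots,z^{(T)}$ independently from $q$, and put $w_t=p(z^{(t)}|x)/q(z^{(t)})$. The IWAE objective \citep{burda} is
\[
\mathcal L_T(q;x)=\log p(x)+\mathbb E\log\frac{w_1+\dots+w_T}{T},
\]
and $\mathcal L_1$ is the ELBO. We call $\log p(x)-\mathcal L_T(q;x)$ the variational gap. As in \citet{burda}, Jensen's inequality can be applied either to the expectation or to the average over $t$. This gives
\begin{equation}\label{eq:jensen}
-\log\int_{\{q>0\}}p(z|x)\,dz\ \le\ \log p(x)-\mathcal L_T(q;x)\ \le\ \KL\{q\,\|\,p(\cdot|x)\},
\end{equation}
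with equality on the right when $T=1$.

\subsection{Spline Approximation}
\paragraph*{Univariate Spline} Take knots $0=\upsilon_0<\dots<\upsilon_{H+1}=1$. List them as $t_1\le t_2\le\cdots$, with each endpoint appearing $\varrho+1$ times. The B-splines $B_1,\dots,B_{H+\varrho+1}$ of degree $\varrho$ are nonnegative and linearly independent. The support of $B_k$ is $[t_k,t_{k+\varrho+1}]$, and its integral is $(t_{k+\varrho+1}-t_k)/(\varrho+1)$. They satisfy the identity of \citet{marsden},
\begin{equation}\label{eq:marsden}
(y-u)^\varrho=\sum_k (y-t_{k+1})\cdots(y-t_{k+\varrho})\,B_k(u),\qquad u\in[0,1],\ y\in\mathbb R,
\end{equation}
whose leading coefficient in $y$ gives $\sum_kB_k=1$. These textbook facts \citep{deboor} are all that we quote about splines.

\paragraph*{Multivariate Spline} For $\kappa=(k_1,\dots,k_d)$ and $u\in[0,1]^d$, let $B_\kappa(u)=\prod_jB_{k_j}(u_j)$ and $a_\kappa=\int B_\kappa$. Then $\sum_\kappa B_\kappa=1$. A real vector $\Gamma=(\gamma_\kappa)$ defines the spline $s_\Gamma=\sum_\kappa\gamma_\kappa B_\kappa/a_\kappa$, which is a density whenever $\Gamma$ is a probability vector.

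\section{Posterior Estimation with Multivariate Splines}\label{sec:model}

A \emph{box} is a set $R=\mu+\sigma[0,1]^d$, where all $\sigma_j>0$ and the product is coordinatewise. Write $|R|$ for its volume, and $\delta(R,R')=\|\mu-\mu'\|_\infty+\|\sigma-\sigma'\|_\infty$ for the distance between two boxes. Define $q_{R,\Gamma}$ to be zero outside $R$, and
\[
q_{R,\Gamma}(\mu+\sigma u)=s_\Gamma(u)/|R|,\qquad u\in[0,1]^d .
\]
Split the latent vector into groups $z=(z_1,\dots,z_M)$ with $z_m\in\mathbb R^{d_m}$. An \emph{encoder} $\phi$ assigns to each $x$ and $m$ a box $R_m(x)$ and a probability vector $\Gamma_m(x)$. Its variational density is $q_{\phi(x)}(z)=\prod_mq_{R_m(x),\Gamma_m(x)}(z_m)$, with degree $\varrho_m$ in group $m$. Given data $x_1,\dots,x_n$, the SN-VI estimator $\widehat\phi$ is a maximizer of $\sum_i\mathcal L_T(q_{\phi(x_i)};x_i)$ over a class $\cF$ of encoders.

\section{Properties of SN-VI}\label{sec:prop}

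\subsection{Asymptotic Error Bounds}
Fix a constant $A\ge1$. The class $\cF$ and the numbers $H\ge1$, $\epsilon\in(0,1]$ and $\Delta\ge0$ may vary with $n$. Put $\eta=\epsilon+\sum_mH^{-(\varrho_m+1)}$, so that $\eta^2\le(M+1)\cE$. Call a box $R$ \emph{regular} for a density $p$ if $|R|\ge1/A$ and $p\ge1/A$ on $R$. We work under the following assumptions.
\begin{itemize}
\item[\textit{(B1)}] For every $x$, $p(z|x)=\prod_mp_m(z_m|x)$. The density $p_m(\cdot|x)$ vanishes outside a fixed product $\cT_m$ of closed, possibly unbounded intervals. On $\cT_m$, its partial derivatives of orders $0,\dots,\varrho_m$ are bounded by $A$ and are $A$-Lipschitz for $\|\cdot\|_\infty$. Some box $R_m^*(x)\subset\cT_m$ with sides at most $A$ has posterior mass at least $1-\epsilon$.
\item[\textit{(B2)}] All knot spacings $\upsilon_h-\upsilon_{h-1}$ lie between $1/(AH)$ and $A/H$.
\item[\textit{(B3)}] The regression targets are the boxes $R_m^*(x)$ and any real vectors $\Gamma_m^*(x)$ with
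\begin{equation}\label{eq:target}
\sup_{R_m^*(x)}\bigl|q_{R_m^*(x),\Gamma_m^*(x)}-p_m(\cdot|x)\bigr|\le A\eta .
\end{equation}
Some $\widetilde\phi=(\widetilde R_m,\widetilde\Gamma_m)_m\in\cF$ fits them with error $\Delta$ per coordinate. That is, with probability tending to one, every $\widetilde R_m(x_i)$ is regular for $p_m(\cdot|x_i)$ and, for every $m$,
\[
\frac1n\sum_{i=1}^n\delta\{\widetilde R_m(x_i),R_m^*(x_i)\}^2\le A\Delta^2,\qquad
\frac1n\sum_{i=1}^n\|\widetilde\Gamma_m(x_i)-\Gamma_m^*(x_i)\|_2^2\le AH^{d_m}\Delta^2 .
\]
\end{itemize}
One more assumption is used only to make the constant independent of $\epsilon$.
\begin{itemize}
\item[\textit{(B4)}] We have $p_m(\cdot|x)\ge2/A$ on $R_m^*(x)$, and an encoder in $\cF$ remains in $\cF$ when its location and scale outputs are replaced by constants.
\end{itemize}

\begin{remark}
Assumptions (B1) and (B2) are (A2) and (A3) of \citet{snvi}, with constants uniform in $x$. Their (A1) is not needed. The bounds on the derivatives follow from their Lipschitz condition at order $\varrho_m$: on a cube of fixed size, a Taylor polynomial of the density has bounded $L_1$ norm, and hence bounded coefficients.

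Assumption (B3) records how the targets and $\Delta$ are used in their Supplement A.2. Regularity is used there too. Their constant absorbs $1/\inf p_m$ over the fitted box, and their last display suppresses the reciprocal volume of the box. The closure property in (B4) holds for the usual neural encoders, since one can set the relevant output weights to zero and adjust the biases.
\end{remark}

Unless stated otherwise, constants depend only on $A$, $M$, the $d_m$, the $\varrho_m$ and the $\cT_m$. In the three lemmas we fix $x$ and $m$, drop them from the notation, and write $P(R)=\int_Rp$. Lemma~\ref{lem:target} shows that \eqref{eq:target} can always be met, after enlarging $A$. Lemma~\ref{lem:kl} is the last link of the chain. Lemma~\ref{lem:box} is needed only for uniformity in $\epsilon$.

\begin{lemma}\label{lem:target}
Under (B1)--(B2), some real vector $\Gamma^*$ satisfies $\sup_{R^*}|q_{R^*,\Gamma^*}-p|\le CH^{-(\varrho+1)}$. If also $p\ge2/A$ on $R^*$ and $\eta$ is below a positive constant, some probability vector $\Gamma^*$ satisfies $\sup_{R^*}|q_{R^*,\Gamma^*}-p|\le C\eta$.
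\end{lemma}

\begin{lemma}\label{lem:kl}
Under (B1)--(B2) and \eqref{eq:target}, every regular box $R$ and probability vector $\Gamma$ satisfy
\[
\KL(q_{R,\Gamma}\,\|\,p)\le 1-P(R)+C\bigl\{\eta^2+\delta(R,R^*)^2+H^d\|\Gamma-\Gamma^*\|_2^2\bigr\}.
\]
\end{lemma}

\begin{lemma}\label{lem:box}
There is a constant $\epsilon_0>0$ with the following property. If (B1) holds with $\epsilon\le\epsilon_0$ and $p\ge2/A$ on $R^*$, then the domain $\cT$ is itself a regular box, and $\delta(\cT,R^*)\le C\epsilon$.
\end{lemma}

\begin{theorem}\label{thm:main}
Assume (B1)--(B3). Suppose either that $T=1$, or that $T$ is arbitrary and (B3) holds with $\widetilde\phi=\widehat\phi$. Then
\[
\lim_{n\to\infty}\Pr\Bigl[\frac1n\sum_{i=1}^n\KL\{q_{\widehat\phi(x_i)}\,\|\,p(\cdot|x_i)\}\le C\sum_{m=1}^M\bigl(H^{-2(\varrho_m+1)}+\epsilon^2+H^{2d_m}\Delta^2\bigr)\Bigr]=1,
\]
where $C$ may depend on $\epsilon$ but not otherwise on $n$, $H$, $\Delta$ or $T$. If (B4) also holds, then $C$ does not depend on $\epsilon$.
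\end{theorem}

\begin{remark}
In \citet{snvi}, $\epsilon$ is a fixed number supplied by (A2), and the proof takes $\widehat\phi$ to maximize the ELBO. Their theorem is therefore the first assertion with $T=1$. The second assertion allows $\epsilon\to0$, which is what one needs to deduce consistency.
\end{remark}

\subsection{Role of the Assumptions}
The following examples are not used in the proof. In each, $M=d_1=1$, $\cT=[0,1]$, the knots are equally spaced, and the likelihood is bounded and free of $z$. The posterior $p$ is then the prior, and Assumptions (A1)--(A3) of \citet{snvi} hold.

\begin{example}[Regularity cannot be dropped]
Let $\cF=\{\widetilde\phi\}$, $\varrho=0$ and $R^*=[0,1]$, and let $\Gamma^*$ list the masses of the knot intervals. Suppose $p$ is Lipschitz and vanishes on a subinterval, $\widetilde R=R^*$, and $\widetilde\Gamma$ has positive entries. Then the divergence is infinite, however small $\Delta$ is. If instead $p=s_{\widetilde\Gamma}=1$ and $\widetilde R=[0,1/n]$, the divergence is $\log n$, while $\cE$ is bounded for fixed $H$.
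\end{example}

\begin{example}[Uniformity in $\epsilon$ needs a condition on $\cF$]
Let $\cF=\{\widetilde\phi\}$, $p=1$, $\widetilde R=R^*=[0,1-\epsilon/2]$ and $s_{\widetilde\Gamma}=s_{\Gamma^*}=1$, with $\epsilon=H^{-(\varrho+1)}\to0$. Then $\Delta=0$ and $\cE=2\epsilon^2$, but the divergence is $-\log(1-\epsilon/2)\ge\epsilon/2$. In particular, comparison with $\widetilde\phi$ alone cannot give a constant independent of $\epsilon$.
\end{example}

\begin{example}[For $T\ge2$, $\Delta$ cannot refer to another encoder]
Let $p=s_{\Gamma^*}=1$, $R^*=[0,1]$ and $\varrho=0$, and let $K=H+1\to\infty$ through even values. Let $s_1$ equal $3/2$ and $1/2$ on the two halves of $[0,1]$. Let $s_2=1-\theta+\theta K\mathbf 1_{[0,1/K)}$, where $\theta=(\log K)^{-2/3}$. Let $\cF$ consist of these two shapes on arbitrary constant boxes. Then (B1)--(B4) hold with $\widetilde\phi$ given by $s_1$ on $[0,1]$ and $\Delta=1/H$, so $\cE\le3$.

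For either shape the best box is $[0,1]$: a subinterval of length $\sigma$ adds $\log(1/\sigma)$ to the gap, and any other box makes it infinite. The gap of $s_1$ is a positive constant. Under $s_2$, a sample falls in $[0,1/K)$ with probability at most $2\theta$. The mean weight is at least $1$ if no sample does so, at least $1/T$ unless all do, and always at least $1/K$. The gap of $s_2$ is thus at most $2\theta T\log T+4\theta^2\log K\to0$, and $\widehat\phi$ eventually selects $s_2$. Its divergence is at least $\theta\log(\theta K)+\log(1-\theta)\to\infty$.
\end{example}

\section{Discussion}
The proof separates two effects of misplacing the box. The change of shape costs a squared error, while the missed mass costs a linear one. The missed mass is a lower bound for the variational gap for every $T$, so training controls it automatically.

Two limitations of the original theorem remain. First, $\Delta$ is an input to the bound, and the maximizer is assumed to be found exactly. Second, Lemma~\ref{lem:box} shows that under (B4) an unbounded domain forces $\epsilon>\epsilon_0$. For a Gaussian posterior, $A$ must therefore grow as $\epsilon\to0$, and so does the factor $1/\inf p_m$ in the original constant. A consistency rate in that setting would require tracking this growth.

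\section{Significance Statement}
The error bound for SN-VI describes how the number of knots trades spline bias against encoder error. This paper gives a proof that can be checked with calculus and the basic B-spline identities, and states what the bound requires of the encoder and of the training objective.

\begin{thebibliography}{99}
\bibitem[Blei et al.(2017)]{blei} Blei, D. M., Kucukelbir, A. and McAuliffe, J. D. (2017). Variational inference: A review for statisticians. \emph{J. Amer. Statist. Assoc.} \textbf{112}, 859--877.
\bibitem[Burda et al.(2016)]{burda} Burda, Y., Grosse, R. and Salakhutdinov, R. (2016). Importance weighted autoencoders. In \emph{ICLR}.
\bibitem[Csisz\'ar and Talata(2006)]{csiszar} Csisz\'ar, I. and Talata, Z. (2006). Context tree estimation for not necessarily finite memory processes, via BIC and MDL. \emph{IEEE Trans. Inform. Theory} \textbf{52}, 1007--1016.
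\bibitem[de Boor(2001)]{deboor} de Boor, C. (2001). \emph{A Practical Guide to Splines}, revised ed. Springer.
\bibitem[de Boor and Daniel(1974)]{daniel} de Boor, C. and Daniel, J. W. (1974). Splines with nonnegative B-spline coefficients. \emph{Math. Comp.} \textbf{28}, 565--568.
\bibitem[de Boor and Fix(1973)]{fix} de Boor, C. and Fix, G. J. (1973). Spline approximation by quasiinterpolants. \emph{J. Approx. Theory} \textbf{8}, 19--45.
\bibitem[Kingma and Welling(2014)]{kingma} Kingma, D. P. and Welling, M. (2014). Auto-encoding variational Bayes. In \emph{ICLR}.
\bibitem[Marsden(1970)]{marsden} Marsden, M. J. (1970). An identity for spline functions with applications to variation-diminishing spline approximation. \emph{J. Approx. Theory} \textbf{3}, 7--49.
\bibitem[Schumaker(2007)]{schumaker} Schumaker, L. L. (2007). \emph{Spline Functions: Basic Theory}, 3rd ed. Cambridge Univ. Press.
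\bibitem[Shao, Gu and Yu(2026)]{snvi} Shao, Y., Gu, Z. and Yu, S. (2026). Structured nonparametric variational inference for dependent latent modeling. arXiv:2606.15458.
\bibitem[Shao, Yu and Feng(2024)]{sadvi} Shao, Y., Yu, S. and Feng, T. (2024). Nonparametric automatic differentiation variational inference with spline approximation. In \emph{AISTATS}. arXiv:2403.06302.
\bibitem[Shen and Ghosal(2015)]{shen} Shen, W. and Ghosal, S. (2015). Adaptive Bayesian procedures using random series priors. \emph{Scand. J. Stat.} \textbf{42}, 1194--1213.
\end{thebibliography}

\newpage
\begin{center}\Large SUPPLEMENT\end{center}
\appendix

\section{Proof Details}

\subsection{Proof of Lemma \ref{lem:target}}
We read each spline coefficient off a Taylor polynomial, which is the idea of the quasi-interpolant of \citet{fix}. It is known that a positive density admits approximants with coefficients in the simplex \citep{shen}, and that positivity matters for this \citep{daniel}.

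\begin{proof}
For a polynomial $Q$ of total degree at most $\varrho$, write $Q=\sum_\kappa\lambda_\kappa(Q)B_\kappa$. Comparing powers of $y-v$ in \eqref{eq:marsden} shows that the $k$th coefficient of $(\cdot-v)^l$ is an average of products of $l$ of the numbers $t_{k+1}-v,\dots,t_{k+\varrho}-v$. Multiplying over the coordinates gives
\begin{equation}\label{eq:coef}
\lambda_\kappa(1)=1,\qquad\lambda_\kappa\{(\cdot-v)^\nu\}=O(H^{-|\nu|})\quad\text{for }v\in\operatorname{supp}B_\kappa,\ |\nu|\le\varrho .
\end{equation}
Let $g(u)=p(\mu^*+\sigma^*u)$, and let $Q_v$ be its Taylor polynomial of degree $\varrho$ at $v$. Choose $v_\kappa\in\operatorname{supp}B_\kappa$ and set $S=\sum_\kappa\lambda_\kappa(Q_{v_\kappa})B_\kappa$. For $u\in\operatorname{supp}B_\kappa$, Taylor's formula for $\partial^\nu g$ gives
\[
\partial^\nu(Q_{v_\kappa}-Q_u)(u)=\partial^\nu Q_{v_\kappa}(u)-\partial^\nu g(u)=O(H^{|\nu|-\varrho-1}).
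\]
Expand $Q_{v_\kappa}-Q_u$ about $u$ and apply \eqref{eq:coef}. Since $g(u)=Q_u(u)$, we obtain
\[
S(u)-g(u)=\sum_\kappa\lambda_\kappa(Q_{v_\kappa}-Q_u)B_\kappa(u)=O(H^{-\varrho-1}).
\]
This proves the first claim, with $\gamma_\kappa^*=|R^*|a_\kappa\lambda_\kappa(Q_{v_\kappa})$.

For the second, \eqref{eq:coef} gives $\lambda_\kappa(Q_{v_\kappa})=g(v_\kappa)+O(1/H)$, which is positive when $\eta$ is small. Also $\sum_\kappa\gamma_\kappa^*=|R^*|\int S=P(R^*)+O(H^{-\varrho-1})=1+O(\eta)$. Dividing by this sum changes $S$ by $O(\eta)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:kl}}
\begin{proof}
On the unit cube put $s=s_\Gamma$ and $f(u)=|R|\,p(\mu+\sigma u)$. Define $s^*$ and $f^*$ in the same way from $\Gamma^*$ and $R^*$. Then $\int s=1$, $\int f=P(R)$ and $f\ge A^{-2}$. By a change of variables and $\log y\le y-1$,
\[
\KL(q_{R,\Gamma}\,\|\,p)=\int s\log\frac sf\le\int(s-f)+\int\frac{(s-f)^2}{f}\le1-P(R)+A^2\|s-f\|_2^2 .
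\]
We bound the three terms of $s-f=(s-s^*)+(s^*-f^*)+(f^*-f)$. Jensen's inequality with the weights $B_\kappa(u)$, together with $a_\kappa\ge H^{-d}/C$, gives
\begin{equation}\label{eq:shape}
\|s-s^*\|_2^2\le\int\sum_\kappa\Bigl(\frac{\gamma_\kappa-\gamma^*_\kappa}{a_\kappa}\Bigr)^2B_\kappa=\sum_\kappa\frac{(\gamma_\kappa-\gamma^*_\kappa)^2}{a_\kappa}\le CH^d\|\Gamma-\Gamma^*\|_2^2 .
\end{equation}
Next, $|s^*-f^*|\le A|R^*|\eta\le C\eta$ by \eqref{eq:target}. Finally, $p$ is bounded and Lipschitz, so with $\delta=\delta(R,R^*)$,
\[
|f^*-f|\le A\bigl||R|-|R^*|\bigr|+A|R^*|\delta\le C\delta .
\]
For $\delta\le1$ the last step holds because all sides are at most $A+1$. For $\delta>1$ it holds because $|R|\le AP(R)\le A$ and $|R^*|\le A^d$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:box}}
\begin{proof}
Let $N$ be the box of points of $\cT$ within $\|\cdot\|_\infty$-distance $r=A^{-2}$ of $R^*$. The Lipschitz bound gives $p\ge1/A$ on $N$. Every side of $N$ is at least $r_0$, the minimum of $r$ and the side lengths of $\cT$. If the $j$th side of $N$ exceeds that of $R^*$ by $e_j$, then
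\[
e_jr_0^{d-1}\le|N\setminus R^*|\le A\,P(N\setminus R^*)\le A\epsilon .
\]
For $\epsilon$ below a constant, every $e_j$ is less than $r$. The enlargement of $R^*$ was then stopped by the boundary of $\cT$ at every face, so $N=\cT$. Thus $\delta(\cT,R^*)\le2\max_je_j\le C\epsilon$. Finally, $|\cT|\ge1/A$ because $p\le A$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
We argue deterministically on the event in (B3). For an encoder $\phi$, let $D(\phi)$, $G(\phi)$ and $\ell(\phi)$ be the averages over $x_1,\dots,x_n$ of the KL divergence, the variational gap and the missed mass $\sum_m\{1-\int_{R_m(x_i)}p_m(z_m|x_i)\,dz_m\}$, respectively. By \eqref{eq:jensen} and $1-y\le-\log y$,
\[
\ell(\phi)\le G(\phi)\le D(\phi).
\]
The divergence is additive over the groups, so averaging Lemma~\ref{lem:kl} gives
\[
D(\widetilde\phi)\le\ell(\widetilde\phi)+C\cE .
\]
If $\widetilde\phi=\widehat\phi$, these displays give $D(\widehat\phi)\le G(\widehat\phi)+C\cE$. If $T=1$, then $D(\widehat\phi)=G(\widehat\phi)$. In both cases it suffices to bound $G(\widehat\phi)$. Since $\widehat\phi$ minimizes $G$, we have $G(\widehat\phi)\le D(\phi)$ for every $\phi\in\cF$.

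Taking $\phi=\widetilde\phi$ and using $\ell\le M\le\epsilon^{-2}\cE$ gives $G(\widehat\phi)\le(\epsilon^{-2}+C)\cE$. This proves the first assertion, and also the second when $\epsilon>\epsilon_0$.

Now assume (B4) and $\epsilon\le\epsilon_0$. By Lemma~\ref{lem:box}, each $\cT_m$ is a regular box within distance $C\epsilon$ of every $R_m^*(x_i)$. Let $\phi^\circ$ have the coefficients $\widetilde\Gamma_m$ and the constant boxes $\cT_m$. It belongs to $\cF$ and misses no mass. Averaging Lemma~\ref{lem:kl} therefore gives $G(\widehat\phi)\le D(\phi^\circ)\le C\cE$.
\end{proof}

\begin{remark}
For fixed $\epsilon$, still less is needed. In the notation of the proof of Lemma~\ref{lem:kl}, $s^*$ is bounded, so \eqref{eq:shape} alone gives
\[
\KL(q_{R,\Gamma}\,\|\,p)\le\int s^2/f\le A^2\|s\|_2^2\le C\bigl(1+H^d\|\Gamma-\Gamma^*\|_2^2\bigr).
\]
Averaging and using $D(\widehat\phi)\le D(\widetilde\phi)$ and $M\le\epsilon^{-2}\cE$ proves the first assertion of Theorem~\ref{thm:main}. The order of spline approximation thus matters only when the constant must be uniform in $\epsilon$.
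\end{remark}

\end{document}
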